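# A Pathwise Proof of Convergence for Causal Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded offline data generally do not determine the value of a target policy, but they do bound it. Zhang & Bareinboim (2025) characterized such bounds by causal Bellman equations and showed that two eligibility-trace algorithms, C-TD(λ) and C-TB(λ), converge to them with probability 1. This paper gives one short proof for both algorithms. Summation by parts shows that every realized episode supplies a contraction, before any expectation is taken. Noise then has to be controlled only at the limit, where it forms a convergent martingale. The argument uses no $n$-step returns, no equivalence of forward and backward views, and no stochastic approximation theorem. We also prove the validity of the bounds, so nothing from the original paper is assumed.

## 1 INTRODUCTION

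A learning agent often has to evaluate a policy from trajectories produced by someone else. If the demonstrator acted on information that was not recorded, or never tried some of the relevant actions, standard off-policy methods can converge to the wrong value. Zhang & Bareinboim (2025), hereafter ZB, address this by learning bounds. Their main result (Thms. 3 and 4) is that, for any behavior policy, C-TD(λ) and C-TB(λ) converge to the bounds given by their causal Bellman equations (Thms. 1 and 2).

The original proof treats each algorithm separately. It introduces $n$-step returns and shows that their expectations contract, by expanding over trajectories or by induction on $n$. It then applies the stochastic approximation theorem of Jaakkola et al. (1994), passes to mixtures over $n$, and matches these to the trace updates.

We show that all of these steps can be avoided. Our contributions are the following.

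1. We derive the state and state-action bounds together from one pointwise inequality, with no optimization over transition distributions (Thm. 1).
2. We prove convergence of both algorithms directly from the trace recursion, for every behavior policy and every admissible $\lambda\in[0,1]$ (Thm. 2).

Besides the ordinary Bellman equation, we use two textbook facts. A contraction of $\mathbb R^n$ has a unique fixed point, and a martingale bounded in $L^2$ converges almost surely. Appendix A discusses earlier work, Appendix B contains the proofs, and Appendix C examines the hypotheses.

**Notations.** Capital letters denote random variables and lowercase letters their values. We write $\mathbb 1_A$ for the indicator of $A$ and $\|\cdot\|$ for the max norm.

## 2 CAUSAL BELLMAN EQUATIONS

**Definition 1 (Confounded MDP).** The environment has finite sets $\mathcal S$ of states and $\mathcal X$ of actions, and a discount factor $\gamma\in[0,1)$. At each step, an unobserved noise $U_t\sim P(U)$ is drawn independently of the past, and

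$$X_t=f_X(S_t,U_t),\qquad Y_t=f_Y(S_t,X_t,U_t)\in[a,b],\qquad S_{t+1}=f_S(S_t,X_t,U_t).$$

The behavior policy $f_X$ is arbitrary. We write $\mathbb E_s$ for the expectation over one observed transition $(X,Y,S')$ from state $s$. A target policy $\pi(x\mid s)$ selects actions independently of the noise, so its value functions satisfy the Bellman equation

$$Q_\pi(s,x)=\mathbb E\big[f_Y(s,x,U)+\gamma V_\pi(f_S(s,x,U))\big],\qquad V_\pi(s)=\sum_x\pi(x\mid s)Q_\pi(s,x).\tag{1}$$

For $V:\mathcal S\to\mathbb R$ and $p\in[0,1]$, define the *backup* of an observed transition by

$$B(V,p)=p\,\big(Y+\gamma V(S')\big)+(1-p)\big(w+\gamma V(s^*)\big).\tag{2}$$

The *lower* backup uses $w=a$ and $s^*\in\arg\min_s V(s)$. The *upper* backup uses $w=b$ and $s^*\in\arg\max_s V(s)$. The causal Bellman equations are

$$V(s)=\mathbb E_s\big[B(V,\pi(X\mid s))\big],\qquad Q(s,x)=\mathbb E_s\big[B(V,\mathbb 1_{X=x})\big].\tag{3}$$

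Conditioning on $X$ gives the form used by ZB, in terms of the propensity $P(x\mid s)$, the nominal reward $\tilde{\mathcal R}(s,x)=\mathbb E_s[Y\mid X=x]$ and the nominal transition $\tilde{\mathcal T}(s,x,s')=P(s'\mid s,x)$.

**Theorem 1 (Causal Bounds; ZB, Thms. 1 and 2).** *For any target policy $\pi$, Eq. (3) has a unique solution $(\underline V_\pi,\underline Q_\pi)$ under the lower backup and a unique solution $(\overline V_\pi,\overline Q_\pi)$ under the upper backup. Both satisfy $V(s)=\sum_x\pi(x\mid s)Q(s,x)$, and*

$$\underline V_\pi\le V_\pi\le\overline V_\pi,\qquad \underline Q_\pi\le Q_\pi\le\overline Q_\pi .$$

## 3 CAUSAL ELIGIBILITY TRACES

The data arrive in episodes $k=1,2,\dots$. Each is a finite observed trajectory $s_0,x_0,y_0,\dots,s_T$ with $T\ge1$. Starting states are arbitrary and $T$ may be random. Both the decision to take step $t$ and the decay parameter $\lambda_t\in[0,1]$ are settled before $U_t$ is drawn. Thus $\lambda_t$ may be constant, or may depend on $s_t$ and the past, but it may not depend on the action $x_t$.

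Each algorithm maintains a table $W$. Fix an entry $i$ of the table, and attach the following quantities to it.

| | C-TD(λ) | C-TB(λ) |
|---|---|---|
| entry $i$ | $s$ | $(s,x)$ |
| entry $i_t$ read at time $t$ | $s_t$ | $(s_t,x)$ |
| state value $V_W(s')$ | $W(s')$ | $\sum_{x'}\pi(x'\mid s')W(s',x')$ |
| backup weight $p_t$ | $\pi(x_t\mid s_t)$ | $\mathbb 1_{x_t=x}$ |
| trace coefficient $c_t$ | $\lambda_{t+1}\,p_t$ | $\lambda_{t+1}\,p_t\,\pi(x\mid s_{t+1})$ |

*Table 1: The two algorithms in a common notation.*

Let $B_t$ be the backup of the transition $(x_t,y_t,s_{t+1})$. For $0\le t<T$, the eligibility trace and the temporal difference error are

$$e_t=\gamma c_{t-1}e_{t-1}+\mathbb 1_{i_t=i},\qquad \delta_t(W)=B_t(V_W,p_t)-W(i_t),\tag{4}$$

where $c_{-1}=e_{-1}=0$. Under *offline updating*, the table is frozen during an episode and changed at its end:

$$W_{k+1}(i)=W_k(i)+\alpha_k(i)\sum_{t<T}e_t\,\delta_t(W_k).\tag{5}$$

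The step size $\alpha_k(i)\ge0$ is chosen before episode $k$ begins.

**Definition 2 (Step-Size Conditions).** Let $N_k(i)$ be the number of times $t<T$ in episode $k$ with $i_t=i$. Let $\beta_k(i)=\alpha_k(i)N_k(i)$ be the total step size spent on entry $i$ in that episode. The step-size conditions are that, almost surely, for every $i$,

$$\sum_k\beta_k(i)=\infty,\qquad \sum_k\beta_k(i)^2<\infty.\tag{6}$$

ZB state their theorems under the usual conditions on $\alpha$. Appendix C checks that the customary versions of these imply Eq. (6). Note that $N_k(i)$ counts visits to the *state* $s$ in both algorithms, so no overlap between the policies is required.

**Theorem 2 (Convergence; ZB, Thms. 3 and 4).** *Take any behavior policy, target policy, initial table and decay parameters $\lambda_t$ as above, and assume Eq. (6). With the lower backup and offline updating, C-TD(λ) converges to $\underline V_\pi$ and C-TB(λ) converges to $\underline Q_\pi$ with probability 1. With the upper backup, they converge with probability 1 to $\overline V_\pi$ and $\overline Q_\pi$.*

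## 4 CONCLUSION

Both algorithms converge for the same reason: the trace coefficient $c_t$ never exceeds the weight that the backup gives to the next entry $i_{t+1}$. Since this holds on every trajectory, the contraction can be proved without probability, and a single martingale accounts for all the randomness. Like the original theorems, the result concerns finite tables and offline updating.

## A RELATED WORK

This paper draws on work in partial identification, eligibility traces, and stochastic approximation.

**Partial Identification.** Replacing an unobserved outcome by its extreme value is the idea of Manski (1990). The causal Bellman equations, both algorithms, and the statements of Thms. 1 and 2 are due to ZB. A backup of the same shape as Eq. (2) appears in robust Q-learning under contamination (Wang & Zou, 2021). Related bounds have since been used for reward shaping and control (Li et al., 2025a;b; Juliani et al., 2026) and for dynamic treatment regimes (Alvarez & Ferrando, 2026). Our proof of Thm. 1 applies Manski's idea once, to the sum of the reward and the continuation value, instead of bounding rewards and transitions separately.

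**Eligibility Traces.** ZB follow the $n$-step approach of Precup et al. (2000), and we know of no other proof of their convergence theorems. The closest precedent for our first stage is Munos et al. (2016, Lemma 1 and Thm. 1), who telescope the trace sum to show that its *expectation* contracts. Bertsekas & Tsitsiklis (1996, Sec. 5.3) use a related rearrangement for general eligibility coefficients. Both works then obtain almost sure convergence from a general stochastic approximation theorem, after bounding the variance of a noise term that depends on the iterate. Liu et al. (2026) obtain almost sure rates for a family of multi-step methods through a drift analysis. Our argument differs in that it telescopes along the realized episode and absorbs the nonlinear term $V(s^*)$ in the same step.

**Stochastic Approximation.** Wainwright (2019) analyzed synchronous Q-learning by using contraction of the sampled operator and evaluating the noise at the fixed point. We borrow this idea. Absorbing a convergent noise series into the iterate is classical (see, e.g., Kushner & Clark, 1978), and our last step is a deterministic form of the shrinking-bound argument of Tsitsiklis (1994) and Jaakkola et al. (1994). What we add is the pathwise estimate in Eq. (11), which makes these devices apply to causal traces. Our noise terms $\delta_t(\underline W)$ are bounded and do not involve the iterate, so the rescaling arguments behind the general theorems are not needed.

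## B PROOFS

Negating all rewards and tables exchanges the two backups, so it suffices to treat the lower one.

Both proofs use one property of Eq. (2). If $V-V'=D$, then $V'+\min D\le V\le V'+\max D$. Hence $m=\min V-\min V'$ lies between $\min D$ and $\max D$, and

$$B(V,p)-B(V',p)=\gamma\big(p\,D(S')+(1-p)\,m\big),\qquad \min D\le m\le\max D.\tag{7}$$

**Theorem 1 (Causal Bounds, lower half).** *Eq. (3) has a unique solution. It satisfies $\underline V_\pi(s)=\sum_x\pi(x\mid s)\underline Q_\pi(s,x)$, $\underline V_\pi\le V_\pi$ and $\underline Q_\pi\le Q_\pi$.*

*Proof.* By Eq. (7), the right side of the first equation in (3) is a $\gamma$-contraction in $V$. It therefore has a unique fixed point $\underline V_\pi$, and the second equation defines $\underline Q_\pi$. The averaging identity holds because $B$ is affine in $p$ and $\sum_x\pi(x\mid s)\mathbb 1_{X=x}=\pi(X\mid s)$.

Let $d=\max_s(\underline V_\pi(s)-V_\pi(s))$. For every $(s,x)$ and every value of $U$,

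$$B(\underline V_\pi,\mathbb 1_{X=x})-\gamma d\;\le\;B(V_\pi,\mathbb 1_{X=x})\;\le\;f_Y(s,x,U)+\gamma V_\pi(f_S(s,x,U)).$$

The first inequality follows from Eq. (7). The second is an equality when $X=x$, and otherwise its left side is $a+\gamma\min V_\pi$. Taking expectations and using Eqs. (1) and (3) gives $\underline Q_\pi-Q_\pi\le\gamma d$. Averaging over $\pi$ gives $d\le\gamma d$. Thus $d\le0$, and both bounds follow. $\square$

**Theorem 2 (Convergence, lower half).** *Let $\underline W=\underline V_\pi$ for C-TD(λ) and $\underline W=\underline Q_\pi$ for C-TB(λ). Under Eq. (6), $W_k\to\underline W$ with probability 1.*

*Proof.* Define the error, and the update that episode $k$ would make if the table were already correct:

$$\Delta_k=W_k-\underline W,\qquad \xi_k(i)=\alpha_k(i)\sum_{t<T}e_t\,\delta_t(\underline W).$$

There are three stages, and only the second involves probability.

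*Stage 1: every episode contracts.* Fix an episode $k$ and an entry $i$. The coefficient $c_{T-1}$ enters no trace, so set it to $0$. For any numbers $g_0,\dots,g_T$, summation by parts and Eq. (4) give

$$\sum_{t<T}e_t\,(g_t-\gamma c_tg_{t+1})=\sum_{t<T}(e_t-\gamma c_{t-1}e_{t-1})\,g_t=\sum_{t<T}\mathbb 1_{i_t=i}\,g_t.\tag{8}$$

Taking $g_t=\Delta_k(i_t)$ and then $g_t=1$, we obtain

$$\sum_{t<T}e_t\big(\Delta_k(i_t)-\gamma c_t\Delta_k(i_{t+1})\big)=N_k(i)\Delta_k(i),\qquad \sum_{t<T}e_t(1-\gamma c_t)=N_k(i).\tag{9}$$

By Eq. (7), the difference $B_t(V_{W_k},p_t)-B_t(V_{\underline W},p_t)$ is $\gamma$ times a convex combination of the entries of $\Delta_k$. The weight of $\Delta_k(i_{t+1})$ is at least $p_t$ for C-TD(λ), and at least $p_t\,\pi(x\mid s_{t+1})$ for C-TB(λ). In both cases it is at least $c_t$. Removing $c_t\Delta_k(i_{t+1})$ from the combination leaves nonnegative weights of total $1-c_t\le1-\gamma c_t$. Therefore

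$$\big|\delta_t(W_k)-\delta_t(\underline W)+\Delta_k(i_t)-\gamma c_t\Delta_k(i_{t+1})\big|\le\gamma(1-\gamma c_t)\|\Delta_k\|.\tag{10}$$

Multiply by $\alpha_k(i)e_t\ge0$, sum over $t$, and apply Eqs. (5) and (9):

$$\big|\Delta_{k+1}(i)-(1-\beta_k(i))\Delta_k(i)-\xi_k(i)\big|\le\gamma\,\beta_k(i)\,\|\Delta_k\|.\tag{11}$$

*Stage 2: the series $\sum_k\xi_k(i)$ converges almost surely.* Number the transitions of all episodes consecutively by $n$. If transition $n$ is step $t$ of episode $k$, put $h_n=\alpha_k(i)e_t$ and $\varepsilon_n=\delta_t(\underline W)$.

The coefficient $h_n$ is determined before the noise of transition $n$ is drawn. Given the history up to that moment, $\varepsilon_n$ has mean zero. This is exactly Eq. (3), since $V_{\underline W}=\underline V_\pi$ by Thm. 1. Also, $|\varepsilon_n|$ is bounded by a constant. The second identity in Eq. (9) gives $\sum_te_t\le N_k(i)/(1-\gamma)$, so

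$$\sum_nh_n^2\le\sum_k\Big(\alpha_k(i)\sum_{t<T}e_t\Big)^2\le\frac1{(1-\gamma)^2}\sum_k\beta_k(i)^2<\infty\quad\text{almost surely.}$$

For each integer $K$, the partial sums of $\sum_nh_n\varepsilon_n\mathbb 1_{h_1^2+\dots+h_n^2\le K}$ form a martingale bounded in $L^2$, and hence converge almost surely. Almost surely, some $K$ makes all the indicators equal to $1$. So $\sum_nh_n\varepsilon_n$ converges, and grouping its terms by episode gives $\sum_k\xi_k(i)$.

*Stage 3: the error vanishes.* Fix an outcome on which Eq. (6) and Stage 2 hold for every $i$. Let $r_k=\sum_{l\ge k}\xi_l$, so that $r_k\to0$. It suffices to show that $Z_k=\Delta_k+r_k$ tends to $0$.

By Eq. (6), there is a $k_0$ such that $\beta_k(i)\le1$ for all $i$ and all $k\ge k_0$. Since $Z_{k+1}=\Delta_{k+1}-\xi_k+r_k$, Eq. (11) gives, for $k\ge k_0$,

$$|Z_{k+1}(i)|\le(1-\beta_k(i))\,|Z_k(i)|+\beta_k(i)\big(\gamma\|Z_k\|+2\|r_k\|\big).\tag{12}$$

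By induction, $\|Z_k\|\le\max\{\|Z_{k_0}\|,\;2\sup_l\|r_l\|/(1-\gamma)\}$ for $k\ge k_0$. Thus $L=\limsup_k\|Z_k\|$ is finite. Take any $\eta>\gamma L$. For all large $k$, the last bracket in Eq. (12) is at most $\eta$, so

$$|Z_{k+1}(i)|-\eta\le(1-\beta_k(i))\big(|Z_k(i)|-\eta\big).$$

Because $\sum_k\beta_k(i)=\infty$, the products of the factors $1-\beta_k(i)$ tend to $0$, and $\limsup_k|Z_k(i)|\le\eta$. There are finitely many entries, so $L\le\eta$. Letting $\eta\downarrow\gamma L$ gives $L\le\gamma L$, that is, $L=0$. $\square$

## C STEP SIZES AND TRACE CONVENTIONS

This section relates our hypotheses to the customary ones. The proofs above do not depend on it.

**Step Sizes.** Fix an entry and omit it from the notation. If episodes have bounded length, Eq. (6) is equivalent to the Robbins–Monro conditions along the episodes that visit the state:

$$\sum_k\alpha_k\mathbb 1_{N_k>0}=\infty,\qquad\sum_k\alpha_k^2\mathbb 1_{N_k>0}<\infty.\tag{13}$$

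For unbounded episodes, it is standard to add a moment or tail condition (Bertsekas & Tsitsiklis, 1996, Sec. 5.3; Munos et al., 2016, Thm. 3). Either of the following implies Eq. (6), where $C$ and $\kappa$ are positive constants.

1. Eq. (13) holds and $\mathbb E[N_k^2\mid\mathcal G_k]\le C$. Here $\mathcal G_k$ is the history up to the first visit in episode $k$, or up to the end of that episode if there is no visit.
2. $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, $\mathbb E[N_k\mid\mathcal G_k]\ge\kappa$ and $\mathbb E[N_k^2\mid\mathcal G_k]\le C$. Here $\mathcal G_k$ is the history before episode $k$, including $\alpha_k$.

Put $A_k=\alpha_k^2\mathbb 1_{N_k>0}$ in the first case and $A_k=\alpha_k^2$ in the second. Then $A_k$ is $\mathcal G_k$-measurable and $\mathbb E[\beta_k^2\mid\mathcal G_k]\le CA_k$. Hence $\mathbb E\sum_k\beta_k^2\mathbb 1_{A_1+\dots+A_k\le K}\le CK$ for every $K$, which gives $\sum_k\beta_k^2<\infty$ almost surely.

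In the first case, $\sum_k\beta_k$ diverges because $\beta_k\ge\alpha_k\mathbb 1_{N_k>0}$. In the second, $\sum_k\alpha_k(N_k-\mathbb E[N_k\mid\mathcal G_k])$ converges by the truncation used in Stage 2, while $\sum_k\alpha_k\mathbb E[N_k\mid\mathcal G_k]=\infty$.

**Trace Coefficients.** Table 1 uses the weights of the returns that ZB analyze: their Eq. (35) for C-TD(λ), and their Eqs. (60)–(64) for C-TB(λ). Their Eq. (72) abbreviates the policy factor of the C-TB(λ) trace by a time subscript. In agreement with their Eqs. (63)–(64), this factor must be read as $\pi(x\mid s_{t+1})$, where $x$ is the action of the entry being updated. With $\pi(x_{t+1}\mid s_{t+1})$ in its place, the statement would be false.

To see this, take one state, two actions $\{0,1\}$ selected by a fair coin, $Y\equiv1$, $[a,b]=[0,1]$ and $\pi(1\mid s)=1$. Let $\gamma>0$, $\lambda=1$, $T=2$ and $\alpha_k=1/k$. For the entry $(s,1)$, write $q=(1-\gamma)W(s,1)$. Then $\delta_t=x_t-q$, and the lower bound corresponds to $q=1/2$.

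The altered traces are $e_0=1$ and $e_1=1+\gamma x_0x_1$. At $q=1/2$, the sums $e_0\delta_0+e_1\delta_1$ are bounded and i.i.d. across episodes, with mean $\gamma/8$. On the event $q_k\to1/2$, the total update would therefore be an almost surely convergent series plus $\sum_k(\gamma/8+o(1))/k=\infty$. This is incompatible with convergence of $q_k$, so the event has probability $0$.
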